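\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\e}{\varepsilon}
\newcommand{\oD}{\mathcal D}
\newcommand{\N}[1]{\mathscr N(#1)}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\WF}{\mathbb W_2^{\mathrm F}}
\newcommand{\const}{\mathrm{const}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\begin{center}
\textbf{ON POINTWISE CONVERGENCE AND DIVERGENCE OF REGULARIZED SOLUTIONS OF
LINEAR DESCRIPTOR DIFFERENTIAL EQUATIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We study Tikhonov regularization of the problem
$\frac d{dt}Fx-C(t)x=f$, $Fx(0)=f_0$ on a finite interval, where $F$ is a
constant rectangular matrix. If a pseudosolution exists, the regularized
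solutions converge in $\LL_2$. We ask whether they converge almost everywhere.
No assumption on the index or on the matrix pencil is made.

The answer is positive if $\rank F\le1$ and $C$ is bounded and measurable. For
any $F$ and $C\in C^\infty$ it is positive outside a closed nowhere dense set,
which is finite if $C$ is analytic. Both restrictions are sharp. For every
closed nowhere dense set there is a smooth system with $\rank F=2$ and a unique,
smooth solution whose regularized solutions are unbounded at almost every point
of that set. With continuous $C$ and $\rank F=3$ they can be unbounded at almost
every point of the interval.

\subsection*{Introduction}
A system
\begin{equation}\label{eq:sys}
\frac d{dt}Fx(t)-C(t)x(t)=f(t),\qquad Fx(0)=f_0
\end{equation}
with a singular or rectangular matrix $F$ is known as a descriptor, or
differential-algebraic, system. Much of the theory rests on canonical forms, in
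the tradition of Campbell and Petzold~\cite{CP}, and on constant rank
conditions~\cite{KM,ELM}. Zhuk~\cite{Z} proposed to do without them. He treated
\eqref{eq:sys} as an equation with a closed operator in $\LL_2$ and replaced it
by a boundary value problem with a small parameter, the Euler system of
Tikhonov's functional. Some regularization is needed, because the range of the
operator need not be closed~\cite{Z,HM}.

This method applies to every system, but Hilbert space theory gives convergence
only in the mean square. It does not say whether the algebraic variables are
recovered at a given time, or even at almost all times. For other
regularizations of descriptor systems, pointwise information has been obtained
from asymptotic expansions under smoothness and index assumptions; see Kalachev
and O'Malley~\cite{KO}.

General results of analysis do not decide the question. Stein's maximal
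theorem~\cite{St} concerns semigroups that contract $\LL_1$ and $\LL_\infty$, a
property we do not have here. Menshov's divergent orthogonal series~\cite{KS}
show that self-adjointness is not enough. On the other hand, a
finite-dimensional local structure is enough in two related problems.
Passenbrunner and Shadrin~\cite{PS} proved almost everywhere convergence of
spline projections with arbitrary knots, and Petermichl, Pott and
Reguera~\cite{PPR} proved a maximal inequality for dyadic averages with
arbitrary matrix weights. Since the state $Fx$ is finite-dimensional, one might
expect the same for~\eqref{eq:sys}.

We prove that this expectation is correct for a state of dimension one
(Theorem~\ref{t:1}) and false from dimension two on, even for $C^\infty$
coefficients and a $C^\infty$ solution (Theorem~\ref{t:3}). For smooth systems
of any size and index we prove convergence on an open dense set
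(Theorem~\ref{t:2}). Thus a measurable set carries almost everywhere divergence
for some smooth system if and only if, up to a null set, it lies in a closed
nowhere dense set. To our knowledge these results are new. The classical tools
are credited where they are used.

\subsection*{Problem statement}
Let $F$ be a real $m\times n$ matrix and let $C$ be bounded and measurable on
$[0,T]$. A prime denotes transposition, a dot the time derivative, and
$\|\cdot\|$ the norm of $\LL_2$ or of $\LL_2\times\RR^m$. Let $\WF$ consist of
all $x\in\LL_2^n$ such that $Fx$ is absolutely continuous with derivative in
$\LL_2^m$. Put
\[
Px=\frac d{dt}Fx-Cx,\qquad \oD x=(Px,Fx(0)),\qquad x\in\WF .
\]
The mapping $\oD$ is closed and densely defined \cite[Theorem~1]{Z}. Continuity
of $C$, assumed there, is immaterial, since $C$ is a bounded perturbation.

For $(f,f_0)\in\LL_2^m\times\RR^m$ and $\e>0$ the \emph{regularized solution}
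$x_\e$ is the minimizer of $\|\oD x-(f,f_0)\|^2+\e^2\|x\|^2$. With its residual
$z_\e$ it solves the boundary value problem of \cite[Theorem~2]{Z}:
\begin{equation}\label{eq:bvp}
\begin{aligned}
&\frac d{dt}Fx=Cx+z+f,&&\frac d{dt}F'z=-C'z+\e^2x,\\
&F'z(0)=F'(Fx(0)-f_0),&&F'z(T)=0 .
\end{aligned}
\end{equation}
A \emph{pseudosolution} is a minimizer of $\|\oD x-(f,f_0)\|$. Suppose that one
exists, and let $\hat x$ be the one of least norm. Then $\hat x\perp\N\oD$ and
\[
\hat x-x_\e=E_\e\hat x,\qquad E_\e:=\e^2(\e^2+\oD^*\oD)^{-1}.
\]
For any $g\in\LL_2^n$ the function $E_\e g$ minimizes
$\|\oD x\|^2+\e^2\|x-g\|^2$. By the spectral theorem, as $\e\to0$,
\begin{equation}\label{eq:spec}
E_\e g\to\text{the projection of $g$ on }\N\oD,\qquad
\e^{-1}\oD E_\e g\to0
\end{equation}
in norm. In particular $\|x_\e-\hat x\|\to0$. \emph{Our question is whether
$x_\e(t)\to\hat x(t)$.}

We first locate the difficulty. After orthogonal changes of coordinates,
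\[
F=\begin{pmatrix}F_1&0\\0&0\end{pmatrix},\qquad
C=\begin{pmatrix}C_1&C_2\\C_3&C_4\end{pmatrix},\qquad\det F_1\ne0 .
\]
Split $x_\e=(x_1,x_2)$, $z_\e=(z_1,z_2)$ and $f=(f_1,f_2)$ accordingly. By
\eqref{eq:bvp} and \eqref{eq:spec}, $x_1$ and $z_1$ converge in $\LL_2$ together
with their derivatives, hence uniformly. The algebraic rows of \eqref{eq:bvp}
give
\begin{equation}\label{eq:x2}
x_2=Q(\e)\bigl(C_2'z_1-C_4'(C_3x_1+f_2)\bigr),\qquad
Q(\e):=(\e^2+C_4'C_4)^{-1}.
\end{equation}
We fix representatives of $C$ and $f$. Then \eqref{eq:x2} defines $x_\e(t)$ for
every $t$, as a smooth function of $\e$.

Let $\Pi(t)$ be the orthogonal projector on $\ker C_4(t)$; we also write
$\Pi x=(0,\Pi x_2)$. The matrix $(I-\Pi)Q(\e)$ has a limit for every $t$, so
$(I-\Pi)x_\e\to(I-\Pi)\hat x$ almost everywhere. Only
$\Pi x_2=\e^{-2}\Pi C_2'z_1$ is in doubt. This term vanishes under the
hypothesis of \cite[Theorem~3]{Z} that $Q(\e)C_2'$ is bounded, so we are
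concerned with the systems which that theorem leaves out.

Finally, a square function as in~\cite{St} reduces the question to the values
$\e=2^{-k}$. Since $\e\partial_\e E_\e=2E_\e(I-E_\e)$, the spectral theorem
gives $\int_0^\infty\|\e\partial_\e x_\e\|^2\,d\e/\e<\infty$. By Fubini's
theorem and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:osc}
\sup_{2^{-k-1}\le\e\le2^{-k}}|x_\e(t)-x_{2^{-k}}(t)|\to0\quad(k\to\infty)
\qquad\text{for almost every }t.
\end{equation}

\subsection*{Convergence for $F$ of rank one.}
In the first theorem the ranks of the blocks of $C$ may change on arbitrary
measurable sets.

\begin{thm}\label{t:1}
Let $\rank F\le1$ and let $C$ be bounded and measurable. If \eqref{eq:sys} has a
pseudosolution, then $x_\e(t)\to\hat x(t)$ for almost every $t$.
\end{thm}

\begin{proof}
If $F=0$, then $\Pi x_\e=0$ and there is nothing to prove. Otherwise we divide
the equation and $\e$ by a constant and assume $F_1=1$. Write $\lambda=\e^2$,
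$b=C_2'$, $\beta_0=|\Pi b|^2$, and let $\kappa$ be a bound for $|C(t)|$.

\emph{Step 1: a Green function.} Let $h\in\LL_2$, $\Pi h=h$ and
$(y,u)=E_\e(0,h)$. Put $\lambda p=\dot y-C_1y-b'u$. The Euler equations give
$u=h+Q(\e)(\lambda pb-C_4'C_3y)$ and
\begin{equation}\label{eq:ham}
\dot y=ay+\beta p+b'h,\qquad \dot p=\alpha y-ap,\qquad
y(0)=\lambda p(0),\quad p(T)=0,
\end{equation}
where
\[
a=C_1-b'Q(\e)C_4'C_3,\quad \alpha=1+C_3'(\lambda+C_4C_4')^{-1}C_3,\quad
\beta=\lambda+\lambda b'Q(\e)b>\beta_0 .
\]
In particular
\begin{equation}\label{eq:Piu}
\Pi u-h=p\,\Pi b .
\end{equation}

Every solution $(\eta,\pi)$ of the homogeneous differential equations
\eqref{eq:ham} satisfies $\frac d{ds}(\eta\pi)=\alpha\eta^2+\beta\pi^2$. For a
nonzero solution, the left boundary condition therefore gives $\eta\pi>0$ on
$(0,T)$, and the right one gives $\eta\pi<0$. Fix $t\in(0,T)$. We use a solution
of the first kind on $[0,t)$ and one of the second kind on $(t,T]$, scaled so
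that $\pi$ is continuous and negative at $t$ and $\eta(t+)-\eta(t-)=1$. Then
$|\eta(t+)|+|\eta(t-)|=1$. Integrating $\frac d{ds}(y\pi-p\eta)=\pi b'h$, we get
\begin{equation}\label{eq:green}
p(t)=\int_0^T\pi\,b'h\,ds .
\end{equation}

\emph{Step 2: a bound independent of $\e$.} Put $B(s)=|\int_t^s\beta|$ and
$\Psi=(\eta^2+B|\eta\pi|)^{1/2}$. For $s>t$,
\[
\frac d{ds}\Psi^2=(2a-B\alpha)\eta^2-\beta|\pi|\,(|\eta|+B|\pi|).
\]
Since $|\eta|\le\Psi\le|\eta|+B|\pi|$, it follows that
$\dot\Psi+\frac12\beta|\pi|\le(|a|-\frac12B\alpha)_+\Psi$. For $s<t$ the same
holds with $-\dot\Psi$ in place of $\dot\Psi$. Gronwall's inequality gives
\begin{equation}\label{eq:gron}
\int_0^T\beta|\pi|\,ds\le2\exp\int_0^T\bigl(|a|-\tfrac12B\alpha\bigr)_+ds .
\end{equation}

Let $d_i(s)$ be the nonzero singular values of $C_4(s)$ and $v_i(s)$ the
corresponding left singular vectors, chosen measurably. Put
$\gamma_i=|v_i'C_3|/d_i$ and $\theta_i=d_i^2/(d_i^2+\lambda)\le1$. Then
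\[
|a|\le\kappa+\kappa\sum_i\theta_i\gamma_i,\qquad
\alpha\ge\sum_i\theta_i\gamma_i^2 .
\]
Hence the integral on the right of \eqref{eq:gron} is at most
\[
\mu(t):=\kappa T+\int_0^T\sum_i\Bigl(\kappa\gamma_i(s)-\tfrac12\gamma_i(s)^2
\Bigl|\int_t^s\beta_0\Bigr|\Bigr)_+ds ,
\]
which does not depend on $\e$. We estimate it as one estimates a Marcinkiewicz
integral. For every $\gamma>0$ we have
$\int_\RR(\kappa\gamma-\frac12\gamma^2|v|)_+dv=2\kappa^2$. Integrating first in
$t$, with the substitution $v=\int_t^s\beta_0$, we obtain
$\int_0^T\mu\beta_0\,dt<\infty$. So the sets
\[
\Delta=\{\beta_0=0\}\cup\{\beta_0\ge l^{-2},\ \mu\le l\},\qquad l=1,2,\dots,
\]
exhaust $[0,T]$ up to a null set.

Fix one of them. If $h$ vanishes outside $\Delta$ and $|h|\le1$, then
$|b'h|\le\beta_0^{1/2}\le l\beta$. Now \eqref{eq:Piu}--\eqref{eq:gron} give, for
every $\e$,
\begin{equation}\label{eq:leb}
|\Pi(I-E_\e)(0,h)|\le A:=2\kappa le^l\qquad\text{on }\Delta .
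\end{equation}

\emph{Step 3: a maximal inequality.} We use the method of Kolmogorov,
Seliverstov and Plessner; see~\cite{KS}. Put $S_k=I-E_{2^{-k}}$. These are
self-adjoint contractions, and for $j\ne k$ the resolvent identity gives
\[
S_jS_k=c_{jk}S_j+c_{kj}S_k,\qquad c_{jk}=\frac{4^{-j}}{4^{-j}-4^{-k}},\qquad
|c_{jk}|\le2 .
\]
Take finitely many $g_k=\Pi g_k\in\LL_2^n$ with $|g_k|\le1$, carried by disjoint
subsets of $\Delta$. By \eqref{eq:leb},
\[
\Bigl\|\sum_kS_kg_k\Bigr\|^2=\sum_k\|S_kg_k\|^2+
2\sum_j\Bigl\langle g_j,S_j\sum_{k\ne j}c_{jk}g_k\Bigr\rangle\le(1+4A)T .
\]
By duality, $\int_\Delta\sup_k|\Pi S_kg|\,dt\le\const\,\|g\|$ for all
$g\in\LL_2^n$.

If $g$ is in the range of $\oD^*\oD$, then $\|E_\e g\|=O(\e^2)$, so $S_kg\to g$
almost everywhere. Such $g$ are dense in $\N\oD^\perp$. The maximal inequality
therefore gives $\Pi S_k\hat x\to\Pi\hat x$ almost everywhere on $\Delta$. Since
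$S_k\hat x=x_{2^{-k}}$, the theorem follows from \eqref{eq:osc}.
\end{proof}

\subsection*{Convergence for smooth coefficients.}

\begin{thm}\label{t:2}
Let $F$ be arbitrary and $C\in C^\infty[0,T]$. There is an open dense set
$\Omega\subset(0,T)$, depending only on $F$ and $C$, such that the following
holds whenever \eqref{eq:sys} has a pseudosolution.
\begin{enumerate}
\item[(a)] $x_\e(t)\to\hat x(t)$ at every common Lebesgue point of $\hat x$ and
$f$ in $\Omega$.
\item[(b)] Let $x_\e^\delta$ be the regularized solution for data that differ
from $(f,f_0)$ by at most $\delta\ge0$ in $\LL_\infty\times\RR^m$. If $\hat x$
is continuous on an open set $\Omega_1\subset\Omega$, then
$x_\e^\delta\to\hat x$ in $\LL_\infty$ on compact subsets of $\Omega_1$ as
$\e\to0$ and $\delta/\e\to0$.
\end{enumerate}
If $C$ is real analytic on $[0,T]$, then $[0,T]\setminus\Omega$ is finite.
\end{thm}

We need two lemmas. For $k\ge1$ let $U_k$ be the differential expression that
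sends $(x_0,\dots,x_{k-1})$ to the $k-1$ rows $\dot x_{i-1}-x_i$, $1\le i<k$.
Let $N_k$ be $U_k$ with the additional row $x_0$, numbered $i=0$. We call $U_k$,
$N_k$ and the formal adjoint $U_k^*$ \emph{chains}. Thus $U_1$ is a zero column
and $U_1^*$ is a zero row. The adjoint of $N_k$ becomes $N_k$ after reordering
and changes of sign.

The first lemma is a local version of the staircase reduction~\cite{KM}. For
regular square systems, constant nilpotent blocks were obtained by Est\'evez
Schwarz, Lamour and M\"arz~\cite{ELM2}. We include a proof of the form that we
need.

\begin{lem}\label{l:form}
Let $C\in C^\infty$. Every interval contains a subinterval on which, for some
smooth invertible matrices $L(t)$ and $R(t)$,
\begin{equation}\label{eq:form}
LPR=P_0\oplus\bigl(\tfrac d{dt}-A(t)\bigr),
\end{equation}
where $P_0$ is a direct sum of chains. Either summand may be absent. If $C$ is
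analytic on $[0,T]$, such a form holds outside a finite set.
\end{lem}

\begin{proof}
We use induction on $\rank F$, and pass to a subinterval whenever a matrix must
have constant rank. Write the rows as $\dot y-Ay-Bu$ and $Hy+Du$, and bring $D$
to the form $\diag(I,0)$. A substitution $u\mapsto u+V(t)y$ and row operations
split off blocks $N_1$, leaving $D=0$. If now $B=0$ and $H=0$, we are done.

Let $B\not\equiv0$. After changing $y$ and $u$ and splitting off zero columns,
the rows are
\[
\dot y_1-A_{11}y_1-A_{12}y_2,\qquad H_1y_1+H_2y_2,\qquad\dot y_2-u .
\]
The first two groups form a system in $(y_1,y_2)$ whose leading matrix has
smaller rank. Reduce it to the form \eqref{eq:form}. The new unknowns that are
not differentiated are the last unknowns of the blocks $U_k$ and $N_k$; call
them $v$. The transformation maps the kernel of one leading matrix onto that of
the other, so $v=V_1y_1+V_2y_2$ with $V_2$ invertible. Hence
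\[
\dot v-w=V_1(\dot y_1-A_{11}y_1-A_{12}y_2)+V_2(\dot y_2-u),
\]
where $w$ has the form $V_2u+V_3y_1+V_4y_2$. Replace the unknown $u$ by $w$ and
the rows $\dot y_2-u$ by $\dot v-w$. This lengthens each $U_k$ and $N_k$ by one
and gives \eqref{eq:form}.

If $B=0$ and $H\not\equiv0$, apply this step to $P^*$ and take adjoints. In the
analytic case all steps can be performed over the field of functions meromorphic
near $[0,T]$, without shrinking the interval.
\end{proof}

For functions on $\RR$ put
\[
A_\rho G(t)=\frac1{2\rho}\int_{t-\rho}^{t+\rho}G\,ds,\qquad
MG=\sup_{\rho>0}A_\rho|G| .
\]
The product $A_\rho A_h$ is an average of operators $A_s$. Therefore
$M(A_h|G|)\le MG$ at every point.

\begin{lem}\label{l:mult}
Let $\phi$ be a rational function of degree at most $d$, with $|\phi(\xi)|\le1$
and $|\xi\,\partial_\xi\phi(\xi)|\le1$ on $\RR$. Let $\Phi$ be the Fourier
multiplier with symbol $\phi$. Then $M(\Phi G)\le c(d)\,MG$ everywhere, for all
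$G\in\LL_2(\RR)$.
\end{lem}

\begin{proof}
We have $\Phi G=\phi(\infty)G+k*G$, where $k$ is a decaying exponential
polynomial on each half-line. We recall the known bound for $\int|k|$ by Hankel
singular values~\cite{BD,GCP}. The operator with kernel $k(s+t)$ on
$\LL_2(0,\infty)$ is a corner of $\Phi$, so it has norm at most $1$. Its rank is
at most $d$. Putting $s=t$ in its Schmidt expansion gives
$\int_0^\infty|k(2s)|\,ds\le d$. The negative half-line is treated in the same
way.

The function $\xi\,\partial_\xi\phi$ has degree at most $2d$ and is the Fourier
transform of $-\frac d{dt}(tk)$. Thus $\int|t\dot k(t)|\,dt$ is also bounded in
terms of $d$. Finally,
\[
|k*G|\le\int_0^\infty2\rho\bigl(|\dot k(\rho)|+|\dot k(-\rho)|\bigr)A_\rho|G|\,
d\rho ,
\]
and we apply $M$ to both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
Let $\Omega$ be the set of interior points near which \eqref{eq:form} holds. By
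Lemma~\ref{l:form} it is open and dense, with finite complement in the analytic
case. It suffices to work near a fixed $t_0\in\Omega$. Constants below do not
depend on $\e\in(0,1]$.

\emph{Step 1: reduction to chains.} Let $x,\zeta$ and $G=(G_1,G_2)$ belong to
$\LL_2(0,T)$ and satisfy
\begin{equation}\label{eq:dirac}
\e x+P^*\zeta=\e G_1,\qquad\e\zeta-Px=\e G_2
\end{equation}
in the sense of distributions. Put $\omega=\|x\|+\|\zeta\|+\e\|G\|$. On a
compact interval $J$ around $t_0$, substitute $x=R\tilde x$ and
$\zeta=L'\tilde\zeta$, and multiply the equations by $R'$ and $L$. The
coefficient of $\e(\tilde x,\tilde\zeta)$ becomes the positive definite matrix
$\diag(R'R,LL')$.

Split $(\tilde x,\tilde\zeta)$ into the components $Z_c$ that belong to $P_0$
and the remaining components $Z_o$. The latter solve explicit differential
equations, so $|Z_o|\le\const\,\omega$ on $J$. The former satisfy
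\begin{equation}\label{eq:chain}
(\e W+\mathbb D)Z_c=\e(W_1G+W_2Z_o),\qquad
\mathbb D=\begin{pmatrix}0&P_0^*\\-P_0&0\end{pmatrix},
\end{equation}
where $W,W_1,W_2$ are smooth matrices and $W$ is positive definite.

\emph{Step 2: an estimate on the line.} The operator $\mathbb D$ has constant
coefficients and a skew-Hermitian symbol $\mathbb D(\xi)$. Put $W_0=W(t_0)$.
Then
\[
\phi_\e(\xi)=\e(\e W_0+\mathbb D(\xi))^{-1}
\]
is rational of bounded degree and is bounded uniformly in $\e$ and $\xi$.

The entry $(i,j)$ of the symbol of $U_k$ or $N_k$ is homogeneous of degree
$i-j$. Hence there are constant diagonal matrices $\Gamma_1,\Gamma_2$ with
$\xi\,\partial_\xi\mathbb D=\Gamma_1\mathbb D+\mathbb D\Gamma_2$. It follows
that
\[
\xi\,\partial_\xi\phi_\e=-\phi_\e\Gamma_1(I-W_0\phi_\e)
-(I-\phi_\e W_0)\Gamma_2\phi_\e
\]
is uniformly bounded too. By Lemma~\ref{l:mult} there is $c_0$ such that the
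multiplier $\Phi_\e$ with symbol $\phi_\e$ satisfies $\|\Phi_\e\|\le c_0$ and
$M(\Phi_\e H)\le c_0MH$.

Shrink $J$ so that $|W-W_0|\le1/(2c_0)$ on it, and extend $W$ from $J$ to $\RR$
by its end values. If $Z,H\in\LL_2(\RR)$ and $(\e W+\mathbb D)Z=\e H$, then
$Z=\Phi_\e(H-(W-W_0)Z)$. Summing the Neumann series, we obtain
\begin{equation}\label{eq:max}
MZ\le2c_0\,MH\qquad\text{everywhere.}
\end{equation}

\emph{Step 3: localization.} A scalar cut-off would add to $H$ a term with the
factor $\e^{-1}$, so we use a matrix one. Let $\chi$ be smooth, supported inside
$J$ and equal to $1$ near $t_0$. On $U_k$ and $N_k$ define
$(Xx)_i=\sum_{j\le i}\binom ij\chi^{(i-j)}x_j$. Then $(Xx)_0=\chi x_0$ and
\[
\frac d{dt}(Xx)_{i-1}-(Xx)_i=
\sum_{j<i}\binom{i-1}j\chi^{(i-1-j)}(\dot x_j-x_{j+1}).
\]
Taking adjoints and direct sums, we find smooth matrices $X,Y$, supported inside
$J$ and equal to $I$ near $t_0$, such that $\mathbb DX=Y\mathbb D$. By
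\eqref{eq:chain}, the function $Z=XZ_c$ satisfies on $\RR$
\[
(\e W+\mathbb D)Z=\e(H+r),\qquad H=YW_1G,\quad r=(WX-YW)Z_c+YW_2Z_o .
\]
The first term of $r$ vanishes near $t_0$. Hence $Mr\le\const\,\omega$ on a
neighbourhood $J_1$ of $t_0$, which we choose so that $X=I$ there. By
\eqref{eq:max},
\begin{equation}\label{eq:loc1}
MZ\le\const\,(MH+\omega)\qquad\text{on }J_1 .
\end{equation}

For $0<h\le1$ the function $Z-A_hZ$ satisfies the same equation with $H+r$
replaced by $(I-A_h)(H+r)+(A_hW-WA_h)Z$. The last term is bounded by
$\const\,hA_h|Z|$. Also $|A_hZ|\le\const\,h^{-1/2}\omega$ everywhere. So
\eqref{eq:max} and \eqref{eq:loc1} give
\begin{equation}\label{eq:loc2}
MZ\le\const\,\bigl(M(H-A_hH)+h\,MH+h^{-1/2}\omega\bigr)\qquad\text{on }J_1 .
\end{equation}

\emph{Step 4: conclusion.} The error $x=E_\e\hat x$ and $\zeta=\e^{-1}Px$
satisfy \eqref{eq:dirac} with $G=(\hat x,0)$. Here $H$ does not depend on $\e$,
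and $\omega\to0$ by \eqref{eq:spec}.

Let $t\in J_1$ be a Lebesgue point of $\hat x$, and hence of $H$. Then
$MH(t)<\infty$, and $M(H-A_hH)(t)\to0$ as $h\to0$. To see the latter, write $H$
as the sum of $(H-H(t))\mathbf 1_{(t-s,t+s)}$, whose maximal function at $t$ is
small for small $s$, and a function that is constant near $t$. Letting $\e\to0$
and then $h\to0$ in \eqref{eq:loc2}, we get $MZ(t)\to0$. If $t$ is also a
Lebesgue point of $f$, then by \eqref{eq:x2} it is one of $x_\e$. Therefore
$|\hat x(t)-x_\e(t)|\le\const\,(MZ(t)+\omega)\to0$. This proves (a).

On compact subsets of $J_1\cap\Omega_1$, $MH$ is bounded and $M(H-A_hH)\to0$
uniformly. This proves (b) for $\delta=0$. If $f$ is perturbed by $\tilde f$,
then $x=x_\e^\delta-x_\e$ and $\zeta=\e^{-1}(Px-\tilde f)$ satisfy
\eqref{eq:dirac} with $G=(0,-\tilde f/\e)$. This $x$ is the regularized solution
for the perturbation of the data, and comparison with the zero function gives
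$\omega=O(\delta/\e)$. By \eqref{eq:loc1}, $|x|=O(\delta/\e)$ almost everywhere
on $J_1$.
\end{proof}

\subsection*{Divergence of regularized solutions.}
We now show that neither the rank in Theorem~\ref{t:1} nor the exceptional set
in Theorem~\ref{t:2} can be improved. Let $T=1$.

\begin{thm}\label{t:3}
{\rm(a)} Let $K\subset[0,1]$ be closed and nowhere dense, and let
$F=\diag(1,1,0)$. There are $C,f\in C^\infty[0,1]$ such that \eqref{eq:sys} with
$f_0=0$ has exactly one solution $\hat x$, this solution is of class $C^\infty$,
and
\begin{equation}\label{eq:div}
\limsup_{\e\to0}|x_\e(t)|=\infty
\end{equation}
for almost every $t\in K$.

{\rm(b)} Let $F=\diag(1,1,1,0)$. There are continuous $C,f$ such that
\eqref{eq:sys} with $f_0=0$ has exactly one solution, this solution is
continuous, and \eqref{eq:div} holds for almost every $t\in[0,1]$.
\end{thm}

The idea is that constraints of very different strength come into force one
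after another as $\e$ decreases. Then $E_\e$ passes close to the projectors on a
decreasing sequence of subspaces. We first construct a bad sequence in finite
dimension, using a single running sum. The use of the Haar system to produce
divergence goes back to Ulyanov and Olevskii; see~\cite{KS}.

Let $h_0=1,h_1,h_2,\dots$ be the orthonormal Haar system on $[0,1]$ in its usual
order, and let $I_j$ be the support of $h_j$. For $d=2^N$ we identify
$\xi\in\RR^d$ with the step function $\sum_{j<d}\xi_jh_j$. A \emph{scheme}
consists of real numbers $b_j,c_j$ and an ordering of the $d$ linearly
independent equations
\begin{equation}\label{eq:scheme}
\xi_j=c_j\sum_{i<j}b_i\xi_i,\qquad0\le j<d .
\end{equation}
Let $X_k$ be the subspace defined by the first $k$ equations in this ordering,
and let $\pi_k$ be the orthogonal projector on it.

\begin{lem}\label{l:haar}
For every $N$ there is a scheme with
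$\max_k|(\pi_kh_0)_j|\ge\frac14|I_j|^{1/2}$ for all $1\le j<d$.
\end{lem}

\begin{proof}
Let $\eta_k=\sqrt d\,\mathbf 1_{((k-1)/d,\,k/d)}$ and
$X_k^0=\{\eta_1,\dots,\eta_k\}^\perp$. Put $\phi(\xi)=\sum_{j<d}b_j\xi_j$. We
show by induction on $N$ that there is a sequence of schemes, together with
nonzero numbers $\sigma_1,\dots,\sigma_d$, along which
\begin{equation}\label{eq:ind}
X_k\to X_k^0,\qquad
\sigma_k^{-1}\phi\circ\pi_{k-1}\to\langle\,\cdot\,,\eta_k\rangle,\qquad
1\le k\le d .
\end{equation}
This suffices. Indeed, the projection of $h_0$ on $X_k^0$ is
$\mathbf 1_{(k/d,1)}$. If $k/d$ is the midpoint of $I_j$, its $j$th Haar
coefficient has modulus $\frac12|I_j|^{1/2}$.

For $N=0$ take $b_0=\sigma_1=1$. Assume \eqref{eq:ind}. Since
$\eta_k\perp X_k^0$, it implies $\sigma_k^{-1}\phi\circ\pi_k\to0$, and so
$\sigma_{k+1}/\sigma_k\to0$. Let $\zeta_1,\dots,\zeta_d$ be the Haar
coefficients of the next level. Take any sequence of numbers $\theta>0$ tending
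to zero, and put
\[
s_k=\theta^{k-1}\sigma_k,\qquad\phi_0=\phi,\qquad
\phi_k=\phi_{k-1}+(1-\theta)s_k\zeta_k .
\]
The $k$th new equation is $\zeta_k=-\phi_{k-1}/s_k$. It has the form
\eqref{eq:scheme}, and we place it immediately before the $k$th old equation.

The first $k$ new equations are equivalent to $\zeta_i=-\phi/\sigma_i$ for
$i\le k$, and they imply $\phi_k=\theta^k\phi$. Hence the new subspaces with
numbers $2k-1$ and $2k$ tend, respectively, to
\begin{gather*}
\{\xi\in X_{k-1}^0,\ \zeta_1=\dots=\zeta_{k-1}=0,\
\langle\xi,\eta_k\rangle+\zeta_k=0\},\\
\{\xi\in X_k^0,\ \zeta_1=\dots=\zeta_k=0\}.
\end{gather*}
These are the required limits, because
$(\langle\xi,\eta_k\rangle\pm\zeta_k)/\sqrt2$ are the coefficients at the
normalized indicators of the two halves of $\supp\eta_k$.

The new running sum ends with $\phi_d$. On the new subspace with number $2k-2$,
\[
\frac{\phi_d}{s_k}=\frac\phi{\sigma_k}+
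(1-\theta)\sum_{i\ge k}\frac{s_i}{s_k}\zeta_i\ \longrightarrow\
\langle\xi,\eta_k\rangle+\zeta_k .
\]
On the one with number $2k-1$,
\[
\frac{\phi_d}{\theta^k\sigma_k}=\frac\phi{\sigma_k}+
(1-\theta)\sum_{i>k}\theta^{i-k-1}\frac{\sigma_i}{\sigma_k}\zeta_i\
\longrightarrow\ \langle\xi,\eta_k\rangle ,
\]
which equals $\frac12(\langle\xi,\eta_k\rangle-\zeta_k)$ on the limit subspace.
This gives \eqref{eq:ind} for $N+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:3}]
We treat both parts together, with $K=\emptyset$ in (b). A \emph{piece} is a
probability measure with compact support in $(0,1)\setminus K$. In (a) it must
have a $C^\infty$ density. In (b) it must have no atoms and a support of
Lebesgue measure zero, like the Cantor measure. Every subinterval of $(0,1)$
contains the support of a piece.

\emph{Step 1: the systems.} We shall construct measures
$\alpha,\sigma,\tau,\gamma$ as series of real multiples of pieces. We write
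$\alpha(t)=\alpha([0,t])$, and likewise for $\sigma$ and $\tau$. In (a) let
$x=(y,Y,u)$ and
\[
Px=(\dot y-u,\ \ \dot Y-\dot\alpha y,\ \ \dot\sigma y-\dot\tau Y).
\]
In (b) let $x=(y,v,w,u)$, $\beta(t)=\sigma(t)+\int_0^t\tau\,d\alpha$ and
\[
Px=\bigl(\dot y-u,\ \ \dot v-\alpha u,\ \ \dot w-\beta u,\ \
\beta y-w-\tau(\alpha y-v)\bigr).
\]
In both cases the elements of $\N\oD$ correspond to the functions
$y\in H^1(0,1)$ such that
\begin{equation}\label{eq:ker}
y(0)=0,\qquad y\,d\sigma=Y\,d\tau,\qquad\text{where }Y(t)=\int_0^ty\,d\alpha .
\end{equation}
In (a) this is clear. In (b), integration by parts shows that the first three
rows give $v=\alpha y-Y$ and turn the last row into
$\int_0^t(y\,d\sigma-Y\,d\tau)$. On the kernel, $w=\beta y-\tau Y$.

Put $g(t)=\gamma([t,1])$, $\hat x=(0,\dots,0,g)$ and $f=-C\hat x$. Then
$\oD\hat x=(f,0)$. The scalar product of $\hat x$ with the element of $\N\oD$
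given by $y$ is $\int g\dot y\,dt=\int y\,d\gamma$.

To \emph{close a gate} $(S,c)$ means to add $s\nu$ to $\sigma$ and $sc\nu$ to
$\tau$. Here $s>0$ is the \emph{strength}, and $\nu$ is a piece whose support
$S$ is disjoint from all earlier gates. By \eqref{eq:ker}, this imposes the
condition $y=cY$ on $S$, whatever the strength.

The terms of the four series will be added one at a time, and each can be made
as small as we wish once the preceding ones are fixed. We take them so small
that $C$ and $g$ converge in $C^\infty$ in (a), and uniformly in (b). In (b) we
also keep $\alpha^2+\beta^2\le1$. Moreover, for fixed $\e$ the vector
$E_\e\hat x\in\LL_2^n$ depends continuously on
$(C,\hat x)\in\LL_\infty\times\LL_2$. Indeed, it minimizes a coercive quadratic
functional on the fixed Hilbert space $\WF$. So at any moment we may
\emph{freeze} a value of $\e$ with a given tolerance, by requiring all later
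terms together to change $E_\e\hat x$ by less than that tolerance. Each term is
then subject to finitely many smallness conditions.

We proceed in stages $l=1,2,\dots$, starting from zero measures. Before each
stage the series are finite, and the supports of $\alpha$ and $\gamma$ are
covered by gates with $c=0$. Let $Z$ be the union of the gates closed so far. By
\eqref{eq:ker}, $\N\oD$ then corresponds to
\[
\mathbb H=\{y\in H^1:\ y=0\text{ on }Z\cup\{0\}\},\qquad
\|y\|_{\mathbb H}^2=\int_0^1(\dot y^2+qy^2)\,dt ,
\]
isometrically. Here $q=1$ in (a) and $q=1+\alpha^2+\beta^2\le2$ in (b).

\emph{Step 2: the model for stage $l$.} A \emph{cell} is a closed interval in
$(0,1)\setminus Z$ whose ends and midpoint lie outside $K$. For a cell $J$ let
$\varphi_J\ge0$ be the unit vector of $\mathbb H$ that is supported in $J$ and
solves $\ddot\varphi=q\varphi$ on each half of $J$. It is orthogonal to all
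functions that vanish at the ends and the midpoint. If its value at the midpoint
is $p$, then on each half $|\dot\varphi_J|$ differs from $2p/|J|$ by at most
$p|J|$. Hence, with an absolute constant $c_*>0$,
\begin{equation}\label{eq:tent}
|\dot\varphi_J|\ge c_*|J|^{-1/2}\qquad\text{almost everywhere on }J .
\end{equation}

Choose a cell $J_0\subset(0,2^{-l})$. Add to $\gamma$ a small positive multiple
$\gamma^*$ of a piece supported in the interior of its left half, and put
$\kappa=\int\varphi_{J_0}\,d\gamma^*>0$.

Next take $N\ge l$ large and $d=2^N$. Choose disjoint cells
$J_1<\dots<J_{d-1}$ to the right of $J_0$ such that
\begin{equation}\label{eq:cells}
|J_j|\le|I_j|/N,\qquad
\Bigl|[0,1]\setminus\Bigl(Z\cup\bigcup_{j\ge1}J_j\Bigr)\Bigr|\le2^{1-l}.
\end{equation}
To do this, let $U$ be a finite union of components of
$(\max J_0,1)\setminus Z$ that contains almost all of its measure. Since
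$\sum_{1\le j<d}|I_j|=N$, we can cut $U$ from left to right into portions of
measure $|U||I_j|/N$. The number of portions that are not intervals is bounded
independently of $N$. Inside each portion choose a cell, nearly filling it if
the portion is an interval. This is possible because $K$ is nowhere dense. We
also require $c_*\kappa\sqrt N/4>l+1$.

Let $t_j$ be the midpoint of $J_j$, $\varphi_j=\varphi_{J_j}$ and
$p_j=\varphi_j(t_j)$. Take the scheme of Lemma~\ref{l:haar}. Let $V_k$ consist
of all $y\in\mathbb H$ that vanish at the ends of all the cells and satisfy
$(y(t_j)/p_j)_j\in X_k$. This space is the orthogonal sum of
$\{\sum\xi_j\varphi_j:\xi\in X_k\}$ and of the functions that vanish at all the
ends and midpoints. Let $y_k\in V_k$ represent the functional $\int y\,d\gamma^*$
on $V_k$. Outside $J_0$ we have $y_k=\kappa\sum_j(\pi_kh_0)_j\varphi_j$. By
Lemma~\ref{l:haar}, \eqref{eq:tent} and \eqref{eq:cells},
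\begin{equation}\label{eq:big}
\max_k|\dot y_k|\ge c_*\kappa\sqrt N/4>l+1\qquad
\text{almost everywhere on }J_1\cup\dots\cup J_{d-1}.
\end{equation}

\emph{Step 3: realization of the model.} Inside each cell choose four pieces
with small supports, disjoint from one another and from $\supp\gamma^*$. Two of
them lie near the ends. The other two, $\nu_j$ and $\mu_j$, lie near $t_j$, with
$\supp\nu_j$ to the left of $\supp\mu_j$. For a small $\delta>0$ add to $\alpha$
the measure
\[
\alpha^*=\delta\sum_j(b_j/p_j)\mu_j .
\]
Close the gates near the ends, with $c=0$. Then close the gates
$(\supp\nu_j,\,c_jp_j/\delta)$ one by one, in the order of the scheme. We claim
that, after $k$ of the latter, the $u$-component of the projection of $\hat x$
on $\N\oD$ is as close to $\dot y_k$ in $\LL_2$ as we wish. For this, first the
supports, then $\delta$, and then the strengths must be small enough.

Let $V_k^*$ consist of all $y\in\mathbb H$ that vanish on the new gates near the
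ends and satisfy
\[
y=c_jp_j\sum_{i<j}\frac{b_i}{p_i}\int y\,d\mu_i\qquad\text{on }\supp\nu_j
\]
for the first $k$ indices $j$ of the scheme. It does not depend on $\delta$. It
is cut out of the space of functions constant on each of these gates by finitely
many functionals. Let the supports shrink to the corresponding points. The
projector on the latter space tends strongly to the identity, since the
functions constant near these points are dense in $\mathbb H$. The functionals
tend in norm to the linearly independent functionals that define $V_k$. Hence
the projector on $V_k^*$ tends strongly to the projector on $V_k$. We now fix
the supports.

To account for the gates of earlier stages, take a Lipschitz function $\psi$
that equals $c$ on each old gate $(S,c)$ and vanishes on the cells. In
particular, $\psi=0$ on the supports of the old parts of $\alpha$ and $\gamma$.
By \eqref{eq:ker}, the present kernel corresponds exactly to the functions
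\[
\tilde y=y+\psi Y,\qquad y\in V_k^*,\quad Y(t)=\int_0^ty\,d\alpha^* .
\]
Moreover $\int\tilde y\,d\gamma=\int y\,d\gamma^*$. The function $Y$ is locally
constant outside the cells, so both $\sup|Y|$ and $\|\psi Y\|_{H^1}$ are
$O(\delta)\|y\|_{\mathbb H}$. Let $\delta$ and then the strengths tend to zero.
By the formulas of Step~1, the squared norm of the corresponding element of
$\N\oD$ tends to $\|y\|_{\mathbb H}^2$, uniformly on the unit ball of $V_k^*$.
This proves the claim.

After closing the $k$th gate of the scheme, use \eqref{eq:spec} to choose
$\e_{l,k}<2^{-l}$ for which $E_{\e_{l,k}}\hat x$ is close to the projection of
$\hat x$ on the present kernel. Freeze this value before closing the next gate.
Choose all the tolerances so that, for the final system, the $u$-component of
$E_{\e_{l,k}}\hat x$ differs from $\dot y_k$ by at most $1$ outside a set of
measure $2^{-l}/d$. End the stage by closing gates with $c=0$ on $\supp\gamma^*$
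and on each $\supp\mu_j$. This restores the conditions assumed before the stage.

\emph{Step 4: the final system.} If $y$ satisfies \eqref{eq:ker}, then $y=0$
almost everywhere with respect to $|\alpha|$. So $Y=0$, and $y=0$ on every gate.
By \eqref{eq:cells} the union of the gates is dense. Hence $\N\oD=\{0\}$, the
solution $\hat x$ is unique, and $\hat x-x_\e=E_\e\hat x$.

By \eqref{eq:cells} and \eqref{eq:big},
\[
\max_k|\hat x(t)-x_{\e_{l,k}}(t)|>l
\]
outside the union of all gates and a set of measure $3\cdot2^{-l}$. In (a) the
gates do not meet $K$, and in (b) their union is a null set. The Borel--Cantelli
lemma gives \eqref{eq:div}.
\end{proof}

\begin{rem}\rm
The divergence is not peculiar to Tikhonov's method. Consider a method with
error $\phi(\e^{-2}\oD^*\oD)\hat x$, where $\phi$ is a Borel function with
$|1-\phi(s)|\le\const\,s$ and $|\phi(s)|\le\const/s$. This includes iterated
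Tikhonov regularization of fixed order, asymptotic regularization
($\phi(s)=e^{-s}$) and spectral cut-off. The sum
$\sum_k|\phi(4^ks)-(1+4^ks)^{-1}|^2$ is bounded in $s$. Hence along $\e=2^{-k}$
the difference between this error and $E_\e\hat x$ tends to zero almost
everywhere. By \eqref{eq:osc}, every such method diverges on the systems of
Theorem~\ref{t:3}.
\end{rem}

\begin{rem}\rm
The set $K$ in Theorem~\ref{t:3}(a) can have measure arbitrarily close to $1$.
We do not know whether divergence almost everywhere on the whole interval can
occur with continuous $C$ and $\rank F=2$.
\end{rem}

We close with two examples, which show that the finite exceptional set of the
analytic case is needed.

{\par\medskip\noindent\bf Example~1.}
Take the system of \cite[Example~1]{Z},
\[
F=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
C=\begin{pmatrix}1&-1\\1&0\end{pmatrix}.
\]
There, convergence in $\LL_2$ is verified for one right-hand side by means of a
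Riccati equation. For $f_2\in H^1$ and $f_0=(-f_2(0),0)$ the solution is
$\hat x=(-f_2,\ f_1-f_2+\dot f_2)$. The system is equivalent to the chain $N_2$,
so $\Omega=(0,T)$. By Theorem~\ref{t:2}, $x_\e\to\hat x$ almost everywhere, and
uniformly on compact subsets of $(0,T)$ if $f_1$ and $\dot f_2$ are continuous.
On the other hand, \eqref{eq:bvp} and \eqref{eq:x2} show that the second
component of $x_\e(T)$ is zero for all $\e$. Thus convergence fails in general
at $T$.

{\par\medskip\noindent\bf Example~2.}
Let $m=n=1$, $F=0$, $C(t)=t-t_*$ with $0<t_*<T$, and $f=-C$. Then $\hat x=1$ and
\[
x_\e(t)=\frac{(t-t_*)^2}{\e^2+(t-t_*)^2}.
\]
Convergence fails exactly at the interior point $t_*$, where the rank of $C$
drops.

\end{document}
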